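# The Shortest Horizon for Finite-Time Distributed Linear Averaging: Nearly Tight Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— In finite-time distributed linear averaging, the $q$ nodes of a connected undirected graph iterate one fixed matrix with unit row and column sums, and each node recovers the exact average from its own past values. The standard horizon is $q-1$. This paper determines, up to a logarithmic factor, the shortest horizon that weight design can guarantee on graphs of radius $r$. In exact arithmetic, and with zero edge weights allowed, every such graph has a symmetric stochastic matrix with horizon at most $r(r+3)/2$, whatever its size. Conversely, for every sufficiently large $r$, there is a very large tree of radius $r$ on which every real weight matrix with unit row and column sums needs more than $r^2/(600\log_2 r)$ steps. For weighted averages, computed by iterations that fix consensus states and conserve the weighted sum, the worst case over graphs and positive node masses is exactly $r(r+3)/2$. It is $\Theta(\min\{q,r^2\})$ when the number of nodes is also limited to $q$.**

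## I. Introduction

A linear averaging iteration usually converges only asymptotically [1]. Sundaram and Hadjicostis [2], [3] observed that a node can nevertheless compute the limit from finitely many of its own values. Yuan *et al.* [4] characterized how many values are needed for a given weight matrix. Hui [5] turned this scheme into a design problem, called optimal finite-time distributed linear averaging (OFTDLA), in which the weights minimize a quadratic cost up to the time of recovery. Since the matrix is not known in advance, the horizon in [5] is set to the Cayley–Hamilton value $q-1$; see [5, Remark 2.1].

The horizon itself depends on the weights, however. Wang and Ong [6] search numerically for weights with a minimal polynomial of low degree, and describe the lowest achievable degree as an open problem. A horizon equal to the diameter is attainable on special families, such as paths and distance-regular graphs [7]. The related inverse eigenvalue problem for weighted Laplacians has been studied for stars, complete graphs, and small graphs [8]. Some trees force more distinct eigenvalues than their diameter suggests [9]. With *time-varying* weights, $2r$ steps suffice on every graph of radius $r$; see [7]. For one fixed matrix with unit row and column sums, we know of no published general upper bound independent of $q$, and of no published lower bound on the optimal horizon that is superlinear in $r$.

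In this paper, we show that the worst-case optimal horizon for such matrices is $r^{2-o(1)}$. Theorem 4.1 gives the horizon $r(r+3)/2$ on every connected undirected graph, using centrally designed weights on a spanning tree. Theorem 6.1 gives, for large $r$, a tree on which no choice of real weights, stable or not, achieves $r^2/(600\log_2 r)$. Thus the size of the network can be removed from the horizon, but fixing the matrix has a nearly quadratic price compared with time-varying weights. For weighted averages with almost every choice of node masses, Theorem 5.1 shows that $r(r+3)/2$ cannot be lowered even by one step.

Section II formulates the problem. Section III expresses the horizon on a tree through the poles of rational functions attached to its branches. Section IV constructs the weights. Sections V and VI prove the lower bounds for weighted and ordinary averages, respectively. Section VII discusses what remains open.

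## II. Problem Formulation: The Shortest Horizon

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, $|S|$ for the size of a set, and $\mathbb Z_+$ for the positive integers. All fields are subfields of $\mathbb R$. Transcendence degrees are over $\mathbb Q$ unless another field is named.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $q\ge2$ nodes. The *eccentricity* of a node is its largest distance to another node, and the *radius* is the smallest eccentricity. Let $\mathcal W$ be the set of real $q\times q$ matrices with $W_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\notin\mathcal E$. The nodes run

$$x(t+1)=Wx(t),\qquad t=0,1,\dots. \tag{1}$$

Node $i$ has a *mass* $\pi_i>0$, and $\Pi=\mathrm{diag}(\pi)$. The goal is to compute $\alpha=\pi^{\rm T}x(0)/\pi^{\rm T}\mathbf 1$. *Ordinary averaging* is the case $\pi=\mathbf 1$. We call $W$ *conservative* if

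$$W\in\mathcal W,\qquad W\mathbf 1=\mathbf 1,\qquad \pi^{\rm T}W=\pi^{\rm T}. \tag{2}$$

We call $W$ *feasible* if it is also semistable, that is, if $\lim_{t\to\infty}W^t$ exists. For $\pi=\mathbf 1$, these are the constraints of the OFTDLA problem.

*Definition 2.1:* The *horizon* $\tau_i=\tau_i(W)$ of node $i$ is the least $N$ such that $x_i(0),\dots,x_i(N)$ determine $\alpha$ for every $x(0)$. It is infinite if there is no such $N$. We set $\tau(W)=\max_i\tau_i$, and let $\tau^*(\mathcal G,\pi)$ be the minimum of $\tau(W)$ over feasible $W$.

A linear functional that is determined by other linear functionals lies in their span. Hence $\tau_i\le N$ if and only if some real polynomial $\psi_i$ of degree at most $N$ satisfies

$$e_i^{\rm T}\psi_i(W)=\pi^{\rm T}/\pi^{\rm T}\mathbf 1. \tag{3}$$

Our upper bound uses feasible matrices. Our lower bounds hold for all conservative matrices.

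## III. Characterization of the Horizon on Trees

In this section, $\mathcal G$ is a tree. The Laplacian of real edge weights $w_{ij}$ is $L=\sum_{\{i,j\}\in\mathcal E}w_{ij}(e_i-e_j)(e_i-e_j)^{\rm T}$. Let $H(z)=(z\Pi-L)^{-1}$, and let $\Lambda_i$ be the set of nonzero poles of $H_{ii}$.

We repeatedly use the following elementary fact. A sum $\sum_{k=1}^n\rho_k/(z-p_k)$, with distinct real poles and positive residues, has exactly $n-1$ zeros. They are real and simple, and one lies between each two consecutive poles.

*Lemma 3.1:* Every conservative $W$ with $\tau(W)<\infty$ has the form $W=I-\Pi^{-1}L$, where $L$ is the Laplacian of nonzero edge weights. Conversely, every matrix of this form is conservative and satisfies $\tau_i=|\Lambda_i|$. Moreover, $H_{ii}$ has positive residues and exactly $\tau_i$ zeros, and all poles in column $i$ of $H$ are simple and lie in $\Lambda_i\cup\{0\}$.

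*Proof:* The matrix $L=\Pi(I-W)$ has zero row and column sums. Delete an edge $\{i,j\}$ and compare the row sums and column sums over one of the two components. This gives $L_{ij}=L_{ji}$. If this entry were zero, node $i$ would never depend on $x_j(0)$, and $\tau_i$ would be infinite.

Conversely, (2) is immediate, and nonzero weights on a tree give $\operatorname{rank}L=q-1$. Let $\Pi^{-1/2}L\Pi^{-1/2}=\sum_\lambda\lambda E_\lambda$ be the spectral decomposition. Then

$$H(z)=\sum_\lambda\frac{\Pi^{-1/2}E_\lambda\Pi^{-1/2}}{z-\lambda},\qquad \psi(W)=\sum_\lambda\psi(1-\lambda)\,\Pi^{-1/2}E_\lambda\Pi^{1/2},$$

and $\Pi^{-1/2}E_0\Pi^{1/2}=\mathbf 1\pi^{\rm T}/\pi^{\rm T}\mathbf 1$. Since $(E_\lambda)_{ii}=\|E_\lambda e_i\|^2$, we have $E_\lambda e_i\ne0$ exactly for $\lambda\in\Lambda_i\cup\{0\}$. These vectors are orthogonal. Thus (3) holds if and only if $\psi_i(1)=1$ and $\psi_i(1-\lambda)=0$ for all $\lambda\in\Lambda_i$. All assertions follow. ■

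Fix nonzero edge weights and a root $o$. For a node $v$, let $\mathcal T_v$ be the *branch* consisting of $v$ and its descendants. Let $m_v$ be its total mass and $h_v$ its height, so that leaves have height zero. Set $a_v=L_{vv}$.

For $v\ne o$, let $w_v$ be the weight of the edge from $v$ to its parent. Define the *branch function*

$$f_v(z)=w_v^2\,[(z\Pi_v-L_v)^{-1}]_{vv},$$

where $\Pi_v$ and $L_v$ are the principal submatrices indexed by $\mathcal T_v$. Let $P_v$ be the set of poles of $f_v$. For every $v$, let $Z_v$ be the union of the sets $P_c$ over the children $c$ of $v$. The identities below are classical in the study of tree matrices and spring–mass systems [10], [11].

*Lemma 3.2:* The following statements hold, with sums taken over children.

*i)* For $v\ne o$, the function $f_v$ has simple real poles and positive residues, and

$$\frac{w_v^2}{f_v}+\sum_cf_c=\pi_vz-a_v. \tag{4}$$

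At the root, (4) holds with $1/H_{oo}$ in place of $w_v^2/f_v$.

*ii)* For $v\ne o$, the sets $P_v$ and $Z_v$ are disjoint, $|P_v|=|Z_v|+1\ge h_v+1$, and

$$f_v(z)=\frac{w_v^2}{\pi_v}\,\frac{\prod_{\zeta\in Z_v}(z-\zeta)}{\prod_{p\in P_v}(z-p)}, \tag{5}$$

$$f_v(0)=-w_v,\qquad f_v'(0)=-m_v. \tag{6}$$

*iii)* If $c$ is a child of $v$ and $k\notin\mathcal T_c$, then

$$H_{ck}=-\frac{f_c}{w_c}H_{vk},\qquad w_c^2H_{cc}=f_c+f_c^2H_{vv}. \tag{7}$$

*iv)* At each $\theta\in Z_v$, we have $H_{vv}(z)=-(z-\theta)/\bar\rho+O((z-\theta)^2)$, where $\bar\rho$ is at least the sum of the residues at $\theta$ of the children's branch functions. Hence $|Z_v|\le\tau_v$. At the root, $|Z_o|=\tau_o$.

*Proof:* The function $f_v$ is a positive multiple of a diagonal entry of the resolvent of a symmetric matrix, and (4) is the Schur complement formula. Positive residues cannot cancel, so (4) shows that the zeros of $f_v$ are exactly $Z_v$. This gives (5) and, by induction, the bound on $|P_v|$.

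The matrix $L_v$ is congruent, through a square triangular incidence matrix, to the diagonal matrix of the weights $w_u$, $u\in\mathcal T_v$. It is therefore invertible. Since $L_v\mathbf 1=w_ve_v$, we have $L_v^{-1}e_v=\mathbf 1/w_v$, which gives (6).

Block inversion gives (7). For *iv)*, move the root to $v$ and apply (4). The children's branch functions are unchanged, and the former parent, if there is one, contributes one more function with positive residues. ■

The next lemma limits the number of poles along a path. Let $\Omega_i$ be the union of the sets $P_c$ over all siblings $c$ of the nonroot nodes on the path from $o$ to $i$.

*Lemma 3.3:* For every node $i$, $|\Omega_i|\le\tau_o+2\tau_i$.

*Proof:* Let $\theta\in\Omega_i\setminus(\Lambda_o\cup\Lambda_i)$. Then $\theta\in P_c$ for some node $c$ off the path whose parent $v$ is on the path. By (6), $\theta\ne0$, so columns $o$ and $i$ of $H$ are finite at $\theta$. Since $f_c$ has a pole there, (7) gives $H_{vo}(\theta)=H_{vi}(\theta)=0$.

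Applying (7) along the path from $v$ to $i$, with $k=o$ and with $k=v$, gives $H_{io}H_{vv}=H_{iv}H_{vo}$. The zeros of $H_{vv}$ are simple, so $H_{io}(\theta)=0$.

By (7), $H_{io}$ is not identically zero. It vanishes at infinity and has at most $\tau_i+1$ poles, all simple. Hence it has at most $\tau_i$ zeros, and so $|\Omega_i|\le|\Lambda_o|+|\Lambda_i|+\tau_i$. ■

## IV. A Sufficient Horizon for Every Connected Graph

By (7), moving from a node to its child $c$ increases the horizon by at most $|P_c|$. We therefore seek weights for which every branch has the least possible number of poles, $h_c+1$. This requires the pole sets of siblings to be nested. The masses are prescribed, so only one parameter per edge is available. We solve the resulting equations by a fixed-point argument with widely separated poles. Fixed-point arguments for other inverse eigenvalue problems go back to Hadeler [12].

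*Theorem 4.1:* Let $\mathcal G$ be a connected undirected graph, let $\pi$ be positive, and let $o$ be a node of eccentricity $r$. Set $\kappa=2\pi^{\rm T}\mathbf 1/\min_i\pi_i$. There is an entrywise nonnegative feasible matrix $W$, supported on a spanning tree and with $\Pi W$ symmetric, such that

$$\tau_o(W)=r,\qquad \tau(W)\le\min\Big\{q-1,\ \frac{r(r+3)}2\Big\}.$$

The eigenvalue $1$ of $W$ is simple, and all other eigenvalues lie in $[1/2,\,1-\kappa^{-r^2}]$.

*Proof:* Take a breadth-first spanning tree rooted at $o$, and give all other edges weight zero.

*Step 1: Candidate poles and zeros.* Introduce a variable $y_{v,k}\in[1,\kappa]$ for each $v\ne o$ and $0\le k<h_v$. Set $\zeta_{o,k}=\kappa^{-rk}$ for $0\le k<r$. For each child $c$ of a node $v$, define recursively

$$p_{c,k}=\zeta_{v,k}\quad(0\le k\le h_c),\qquad \zeta_{c,k}=p_{c,k}/y_{c,k}\quad(0\le k<h_c).$$

Fix $v\ne o$, and omit it from subscripts where convenient. A node that is not a leaf has depth at most $r-1$. Hence $\zeta_k\ge\kappa^{-(r-1)-rk}$, whereas $p_{k+1}\le\kappa^{-r(k+1)}$. It follows that

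$$p_k\ge\zeta_k\ge2p_{k+1}>0,\qquad 0\le k<h_v. \tag{8}$$

Define

$$g_v(z)=\frac{\prod_{k<h_v}(z-\zeta_k)}{\pi_v\prod_{k\le h_v}(z-p_k)}=\sum_{k=0}^{h_v}\frac{\sigma_{v,k}}{z-p_k}.$$

By (8), the numbers $\sigma_{v,k}$ are nonnegative and continuous in $y$. Their sum is $1/\pi_v$. They are all positive if $y_{v,k}>1$ for every $k$. Set

$$\mu_{v,k}=m_v\frac{\sigma_{v,k}\,p_k^{-2}}{\sum_l\sigma_{v,l}\,p_l^{-2}}.$$

For every node $v$, including the root, let $\nu_{v,k}$ be the sum of $\mu_{c,k}$ over the children $c$ with $h_c\ge k$. Then $\nu_{v,k}\ge0$ and $\sum_k\nu_{v,k}=m_v-\pi_v$.

*Step 2: A fixed point.* The residue of $1/g_v$ at $\zeta_k$ is $-\pi_v\zeta_k^2(y_{v,k}-1)\Phi_{v,k}$, where

$$\Phi_{v,k}=\Big(1-\frac{p_{k+1}}{\zeta_k}\Big)\prod_{l<k}\frac{p_l-\zeta_k}{\zeta_l-\zeta_k}\prod_{k<l<h_v}\frac{\zeta_k-p_{l+1}}{\zeta_k-\zeta_l}.$$

By (8), the first factor is at least $1/2$, and every other factor is at least $1$. Therefore

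$$y_{v,k}\longmapsto1+\frac{\nu_{v,k}}{\pi_v\Phi_{v,k}}$$

is a continuous map of the box of all the variables into itself. By Brouwer's theorem, it has a fixed point. At this point,

$$\operatorname*{Res}_{z=\zeta_{v,k}}\frac1{g_v}=-\nu_{v,k}\,\zeta_{v,k}^2. \tag{9}$$

*Step 3: The weights.* At the fixed point, set $w_v=-1/g_v(0)>0$. We show by induction on the height that $f_v=w_v^2g_v$ and that all $\sigma_{v,k}$ are positive. For a leaf, $g_v=1/(\pi_vz-w_v)$, as required.

Suppose that the claim holds for the children $c$ of $v$. By (6), $m_c=w_c^2\sum_l\sigma_{c,l}p_{c,l}^{-2}$. Hence $\mu_{c,k}=w_c^2\sigma_{c,k}p_{c,k}^{-2}>0$, and

$$\sum_cf_c(z)=\sum_{k<h_v}\frac{\nu_{v,k}\,\zeta_{v,k}^2}{z-\zeta_{v,k}}. \tag{10}$$

Some child has height $h_v-1$, so every $\nu_{v,k}$ is positive. Thus every $y_{v,k}>1$, and every $\sigma_{v,k}>0$.

By (9) and (10), the function $1/g_v+\sum_cf_c$ has no finite poles. It equals $\pi_vz+O(1)$ at infinity, and it equals $-w_v-\sum_cw_c=-a_v$ at zero. Hence it is $\pi_vz-a_v$. Comparison with (4) gives $f_v=w_v^2g_v$.

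*Step 4: The horizon and the spectrum.* We now have $\tau_o=|Z_o|=r$. A node $c$ at depth $d$ has $|P_c|=h_c+1\le r-d+1$. If $v$ is its parent, then $\Lambda_c\subseteq\Lambda_v\cup P_c$ by (7). Therefore

$$\tau_i\le r+\sum_{d=1}^r(r-d+1)=\frac{r(r+3)}2$$

for every $i$. Lemma 3.1 also gives $\tau_i\le q-1$.

Every nonzero eigenvalue of $\Pi^{-1}L$ lies in some $\Lambda_i$, and hence in $\Lambda_o$ or in some $P_c\subseteq[\kappa^{1-r^2},1]$. By (4) and (10) at the root,

$$\frac1{H_{oo}(z)}=z\Big(\pi_o+\sum_{k<r}\frac{\nu_{o,k}\,\zeta_{o,k}}{\zeta_{o,k}-z}\Big).$$

The expression in parentheses is positive for $z<\zeta_{o,r-1}$ and for $z>\kappa/2$. Thus all nonzero eigenvalues lie in $[\kappa^{1-r^2},\kappa/2]$.

Finally, take $W=I-\kappa^{-1}\Pi^{-1}L$. Scaling the weights does not change the horizons. This matrix has the stated spectrum and nonnegative off-diagonal entries. Its diagonal entries equal those of the positive definite matrix $\Pi^{1/2}W\Pi^{-1/2}$, so they are positive. ■

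*Remark 4.1:* For $\pi=\mathbf 1$ and a central node $o$, the matrix $W$ is symmetric and stochastic. The OFTDLA problem therefore remains feasible when exact recovery is required by time $N=r(r+3)/2$. Since $\|W\|=1$, the cost of [5] over this horizon, with weighting matrices $Q$ and $R$, is at most $(N+1)(\|Q\|+\|R\|)\|x(0)-\alpha\mathbf 1\|^2$.

*Remark 4.2:* As in [4], a node need not know its polynomial $\psi_i$. Its trajectory is $\alpha$ plus at most $N$ geometric sequences with ratios in $[1/2,1)$. By the Vandermonde determinant, two such trajectories that agree at times $0,\dots,2N$ have the same $\alpha$. Thus a node that knows only $r$ can determine $\alpha$ after $r(r+3)$ steps.

## V. Necessary Horizons for Weighted Averaging

The lower bounds count parameters by transcendence degree, a standard device in algebraic complexity theory [13]. We call $\pi$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every positive vector is generic.

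For a field $K$ and a rational function $f$ with real zeros and poles, let $K(f)$ be the field generated over $K$ by the zeros, the poles, and the leading coefficient of $f$. We say that $f$ is *algebraic over* $K$ if $K(f)$ is algebraic over $K$. By (4)–(6), the field $K(f_v)$ contains $w_v$, $m_v$, $\pi_v$, and $a_v$.

*Lemma 5.1:* Let $K$ have transcendence degree at most $t$. Let $X_1,\dots,X_n$ be disjoint finite sets whose union $X$ is algebraically independent over $\mathbb Q$. Then all but at most $t$ of the sets $X_i$ are algebraically independent over $K$.

*Proof:* We have $|X|-t\le\operatorname{trdeg}_KK(X)\le\sum_i\operatorname{trdeg}_KK(X_i)$. ■

*Lemma 5.2:* Let $c\ne o$. The masses of the nodes of $\mathcal T_c$ have transcendence degree at most $|\mathcal T_c|-|P_c|$ over $\mathbb Q(f_c)$.

*Proof:* We use induction on the height. The field $\mathbb Q(f_c)$ contains $\pi_c$ and $Z_c$. By (4), it also contains, at each point of $Z_c$, the sum of the residues of the functions $f_e$ of the children $e$ of $c$. After adjoining $\sum_e|P_e|-|Z_c|$ individual residues, we know all their residues, so every $f_e$ becomes algebraic. By induction, the required degree is at most

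$$\sum_e|P_e|-|Z_c|+\sum_e(|\mathcal T_e|-|P_e|)=|\mathcal T_c|-|P_c|.\qquad■$$

*Theorem 5.1:* Let $r\ge1$. Let $\mathcal G$ be the rooted tree of depth $r$ in which every node of depth less than $r$ has $(r+2)^3$ children, and let $\pi$ be generic. Then every conservative $W$ satisfies $\tau(W)\ge r(r+3)/2$. Consequently, $\tau^*(\mathcal G,\pi)=r(r+3)/2$.

*Proof:* Set $N=r(r+3)/2$. We may assume that $\tau(W)\le N$, so that Section III applies.

We construct a path $v_0=o,v_1,\dots,v_r$. Given $v_0,\dots,v_k$ with $k<r$, let $K_k$ be the field generated by $\Lambda_o,Z_{v_0},\dots,Z_{v_k}$. Its transcendence degree is at most $(r+1)N$. At most $|Z_{v_k}|\le N$ children of $v_k$ have a pole that no sibling shares. Since $(r+2)^3>(r+2)N$, Lemma 5.1 provides a child $c=v_{k+1}$ such that

*a)* the masses in $\mathcal T_c$ are algebraically independent over $K_k$;

*b)* every pole of $f_c$ is shared with a sibling.

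By *a)* and Lemma 5.2, $K_k(f_c)$ has transcendence degree at least $|P_c|=|Z_c|+1$ over $K_k$. Since $P_c\subseteq K_k$, this field is generated by $Z_c$ and one further number. Hence every point of $Z_c$ is transcendental over $K_k$.

We claim that $\Lambda_{v_k}$ contains the disjoint union $U_k=\Lambda_o\sqcup P_{v_1}\sqcup\dots\sqcup P_{v_k}$. This is clear for $k=0$. Suppose that it holds for $v=v_k$, and let $c=v_{k+1}$.

If $\theta\in U_k$, then $\theta$ is a pole of $H_{vv}$, so $\theta\notin P_c$ by Lemma 3.2 *iv)*. Also $\theta\in K_k$, so $\theta\notin Z_c$. Thus $f_c(\theta)$ is finite and nonzero, and (7) gives $\theta\in\Lambda_c$.

If $\theta\in P_c$, let $\rho$ be the residue of $f_c$ there. By (7) and Lemma 3.2 *iv)*, the residue of $w_c^2H_{cc}$ is $\rho-\rho^2/\bar\rho$. It is positive, because *b)* gives $\bar\rho>\rho$. This proves the claim.

Finally, $|\Lambda_o|=|Z_o|\ge r$ and $|P_{v_k}|\ge r-k+1$, so $\tau_{v_r}\ge N$. Theorem 4.1 gives the matching upper bound. ■

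The quadratic order already occurs on trees with only quadratically many nodes.

*Theorem 5.2:* Let $\mathcal G$ consist of a path $v_0,\dots,v_n$, together with a further path of $n$ nodes hanging from each of $v_1,\dots,v_n$. Thus $q=n^2+n+1$, and the radius is at most $2n$. If $\pi$ is generic, then every conservative $W$ satisfies $\tau(W)\ge n(n-2)/4$.

*Proof:* Assume that $\tau=\tau(W)$ is finite, and root the tree at $v_n$. Let $c_k$ be the first node of the path hanging from $v_k$. Then $|P_{c_k}|=n$. Set $u_k=|P_{c_k}\setminus P_{v_{k-1}}|$. Repeated use of Lemma 3.2 *ii)* gives

$$n+\sum_{k=1}^nu_k=|Z_{v_n}|\le\tau. \tag{11}$$

Let $F$ be the field generated by the masses of $v_0,\dots,v_n$. Let $K_0$ be obtained from $F$ by adjoining $\Omega_{v_0}=\bigcup_kP_{c_k}$ and the $2n$ weights $w_{v_{k-1}},w_{c_k}$. By Lemma 3.3, $\operatorname{trdeg}_FK_0\le3\tau+2n$. Set $K_k=K_{k-1}(f_{c_k})$. By (4), $f_{v_{k-1}}$ has coefficients in $K_{k-1}$.

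Let $1\le k<n$. At each of the $n-u_{k+1}$ points $\theta\in P_{c_{k+1}}\cap P_{v_k}$, none of which lies in $Z_{v_k}$, equation (4) gives

$$f_{c_k}(\theta)=\pi_{v_k}\theta-a_{v_k}-f_{v_{k-1}}(\theta)\in K_{k-1}.$$

These are linear equations over $K_{k-1}$ for the $n$ residues of $f_{c_k}$. Their coefficient matrix $[1/(\theta-p)]$ is a Cauchy matrix and has full row rank. Hence $\operatorname{trdeg}_{K_{k-1}}K_k\le u_{k+1}$.

By Lemma 5.2, the $n(n-1)$ masses on the first $n-1$ hanging paths are algebraic over $K_{n-1}$. They are algebraically independent over $F$. Using (11), we obtain $n(n-1)\le(3\tau+2n)+(\tau-n)$. ■

*Corollary 5.1:* The maximum of $\tau^*(\mathcal G,\pi)$ over connected undirected graphs of radius at most $r$ and positive $\pi$ is $r(r+3)/2$. If the graphs also have at most $q$ nodes, the maximum is $\Theta(\min\{q,r^2\})$.

*Proof:* Combine Theorems 4.1 and 5.1. For the second assertion, also use Theorem 5.2 with $n=\min\{\lfloor r/2\rfloor,\lfloor\sqrt q\rfloor-1\}$, or the trivial bound $\tau^*\ge1$ when $n\le2$. ■

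## VI. A Necessary Horizon for Ordinary Averaging

For $\pi=\mathbf 1$, there are no generic masses. A large group of leaves can imitate one such mass, but the designer may split the group by giving its leaves different weights. This freedom defeats the parameter counts of Section V. We will show that the *totals* of the groups can still be taken generic, and that a binary tree cannot transmit these totals without repeatedly creating many new poles.

Let the *skeleton* be the complete binary tree of depth $r-1$, rooted at $o$, and let $B$ be its set of bottom nodes. For $\ell\in\mathbb Z_+^B$, form $\mathcal G_\ell$ by attaching $\ell_b$ leaves to each $b\in B$. This tree has radius $r$.

*Lemma 6.1:* Let $N\in\mathbb Z_+$. Suppose that, for $\pi=\mathbf 1$, every $\mathcal G_\ell$ has a conservative matrix with $\tau(W)\le N$. Then some $\mathcal G_\ell$ admits positive masses and nonzero edge weights such that

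*i)* every skeleton node has mass $1$ and horizon at most $N$;

*ii)* the numbers $M_b$, $b\in B$, are algebraically independent over $\mathbb Q$, where $M_b$ is the total mass of the leaves attached to $b$.

*Proof:* Let $\mathcal S\subseteq\mathbb R^B$ be the set of vectors $(M_b)$ that arise from positive masses and nonzero weights satisfying *i)*, with at most $N$ leaves at each $b$. By (3) and the Tarski–Seidenberg theorem, which states that projections of semialgebraic sets are semialgebraic [14], the set $\mathcal S$ is semialgebraic.

Take any $\ell$ and the assumed matrix on $\mathcal G_\ell$. Replace each maximal group of $k$ sibling leaves having a common weight $w$ by one leaf of mass $k$ and weight $kw$. Its branch function is $kw^2/(z-w)$, the sum of the functions it replaces. By (4) and (7), $H_{vv}$ is unchanged at every skeleton node. The number of leaves at $b$ is now $|Z_b|\le N$. Thus $\ell\in\mathcal S$.

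A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial [14]. No such polynomial vanishes on $\mathbb Z_+^B$. Hence $\mathcal S$ has nonempty interior, and so it contains a point with algebraically independent coordinates. ■

For the next three lemmas, fix masses and weights as in Lemma 6.1. Also fix a field $K$ and an integer $j\ge0$.

A *$K$-derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ that satisfies the product rule and vanishes on $K$. We use two standard facts [15, Ch. VIII]. A number is algebraic over $K$ if and only if every $K$-derivation annihilates it. A $K$-derivation can be given arbitrary values on numbers that are algebraically independent over $K$.

Extend $\partial$ to $\mathbb R(z)$ by $\partial z=0$. If $f=\gamma\prod_\xi(z-\xi)^{n_\xi}$, with distinct real $\xi$ and nonzero integers $n_\xi$, then

$$\frac{\partial f}f=\frac{\partial\gamma}\gamma-\sum_\xi\frac{n_\xi\,\partial\xi}{z-\xi}. \tag{12}$$

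Thus $f$ is algebraic over $K$ if and only if every $K$-derivation annihilates $f$.

*Definition 6.1:* A nonroot skeleton node $u$ is *tame* if at most $j$ points of $P_u$ are transcendental over $K$. It is *regular* if $h_u>14j+2$ and if $u$, its two children, and its four grandchildren are tame. It is *rigid* if the branch functions of its children are algebraic over $K(f_u)$.

At a regular node $u$ with children $c_1,c_2$, define

$$\varphi_0=\frac{w_u^2}{(z-a_u)f_u},\qquad\varphi_1=\frac{f_{c_1}}{z-a_u},\qquad\varphi_2=\frac{f_{c_2}}{z-a_u}.$$

Since $\pi_u=1$, equation (4) becomes

$$\varphi_0+\varphi_1+\varphi_2=1. \tag{13}$$

Let $\eta(\partial)\in\mathbb R(z)^3$ have the components $\eta_i(\partial)=\partial\varphi_i/\varphi_i$. The next proof uses the logarithmic derivative device of the Mason–Stothers theorem [16], applied here to the coefficients.

*Lemma 6.2:* At a regular node, the vectors $\eta(\partial)$, over all $K$-derivations, span a space of dimension at most one over $\mathbb R(z)$.

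*Proof:* Every zero or pole of $\varphi_0,\varphi_1,\varphi_2$ either equals $a_u$ or is a pole of the branch function of one of the seven tame nodes. Let $\Delta$ be the product of $z-\xi$ over those zeros and poles $\xi$ that are transcendental over $K$. Then $\deg\Delta\le7j+1$. By (12), $\Delta\eta(\partial)$ is a vector of polynomials of degree at most $7j+1$.

Applying $\partial$ to (13) gives $\sum_i\varphi_i\eta_i(\partial)=0$. Suppose that $\eta(\partial)$ and $\eta(\partial')$ are linearly independent. Then $(\varphi_0,\varphi_1,\varphi_2)$ is proportional to the cross product

$$(\beta_0,\beta_1,\beta_2)=\Delta\eta(\partial)\times\Delta\eta(\partial'),$$

whose entries have degree at most $14j+2$. By (13), $\varphi_1=\beta_1/(\beta_0+\beta_1+\beta_2)$, so $\varphi_1$ has at most $14j+2$ poles. However, it has all the poles of $f_{c_1}$, and $|P_{c_1}|\ge h_u>14j+2$. This is a contradiction. ■

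*Lemma 6.3:* Suppose that $u$ and its children $c_1,c_2$ are regular. Suppose also that the numbers $M_b$, $b\in B\cap\mathcal T_u$, are algebraically independent over $K$. Then $c_1$ and $c_2$ are rigid.

*Proof:* The mass $m_v$ of a skeleton branch is an integer plus the sum of the $M_b$ in that branch. Hence the masses of pairwise disjoint skeleton branches in $\mathcal T_u$ are algebraically independent over $K$.

*Step 1: If a child $c$ of $u$ is not rigid, then $f_c$ has a pole transcendental over $K$, and $f_c$ is algebraic over $K(w_c)$.*

In this step, $\varphi_i$ and $\eta$ refer to the node $c$. Some $K(f_c)$-derivation $\partial$ does not annihilate the branch function of one of the children of $c$. It does annihilate $f_c$, $w_c$, and $a_c$. Thus $\eta(\partial)\ne0$ and $\eta_0(\partial)=0$. By Lemma 6.2, $\eta_0$ vanishes for every $K$-derivation. Hence $\varphi_0$ is algebraic over $K$, where

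$$w_c^2/f_c=(z-a_c)\varphi_0. \tag{14}$$

The derivative of the left side at zero is $m_c$, which is transcendental over $K$. Therefore $a_c$ is transcendental over $K$. In particular, $a_c$ is nonzero and is not a pole of $\varphi_0$. By (14), it is a pole of $f_c$.

At $z=0$, equation (14) gives $w_c/a_c=\varphi_0(0)$, a nonzero number algebraic over $K$. Thus $a_c$, and then $f_c$, are algebraic over $K(w_c)$.

*Step 2: If $c_1$ is not rigid, then neither is $c_2$.*

From now on, $\varphi_i$ and $\eta$ refer to $u$. By Step 1, $\varphi_1$ has a pole transcendental over $K$. Hence $\eta_1(\partial')\ne0$ for some $K$-derivation $\partial'$.

Let $F=K(w_{c_1},a_u)$. By Step 1, every $F$-derivation $\partial$ annihilates $f_{c_1}$, so $\eta_1(\partial)=0$. By Lemma 6.2, $\eta(\partial)$ is a multiple of $\eta(\partial')$, and so it is zero. Thus $f_{c_2}$, like $f_{c_1}$, is algebraic over $F$.

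If $c_2$ were rigid, then $m_{c_1}$ and the masses of the branches at the two children of $c_2$ would all be algebraic over $F$. These three numbers are algebraically independent over $K$, whereas $\operatorname{trdeg}_KF\le2$. Hence $c_2$ is not rigid.

*Step 3: The children cannot both fail to be rigid.*

Suppose that both fail. By Step 1, $m_{c_i}$ is algebraic over $K(w_{c_i})$ for $i=1,2$. Hence $w_{c_1}$ and $w_{c_2}$ are algebraically independent over $K$. Choose $K$-derivations with $\partial_iw_{c_l}=\delta_{il}$ for $i,l\in\{1,2\}$.

The leading coefficient of $\varphi_l$ is $w_{c_l}^2$. By (12), $\eta_l(\partial_i)\to2\delta_{il}/w_{c_l}$ as $z\to\infty$. Thus $\eta(\partial_1)$ and $\eta(\partial_2)$ are linearly independent, which contradicts Lemma 6.2.

Steps 2 and 3, together with the symmetry between $c_1$ and $c_2$, prove the lemma. ■

*Lemma 6.4:* Let $r>60$, $j=\lfloor r/30\rfloor$, and $s=\lceil\log_2r\rceil$. Suppose that $K$ has transcendence degree less than $r^2$. Then every node $v$ of depth at most $r/2-(3s+2)$ has a proper descendant, within distance $3s+2$, that is not tame.

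*Proof:* Suppose that all these descendants are tame. There are $2^{2s}\ge r^2$ descendants at distance $2s$. By Lemma 5.1, one of them, say $u$, has the numbers $M_b$, $b\in B\cap\mathcal T_u$, algebraically independent over $K$.

Every node of $\mathcal T_u$ within distance $s$ of $u$ has height at least $r/2>14j+2$, and hence is regular. By Lemma 6.3, all descendants of $u$ at distances $1,\dots,s$ are rigid.

Let $c$ be a child of $u$. By rigidity, the branch functions of the $2^s$ descendants of $c$ at distance $s$ are algebraic over $K(f_c)$. So are the masses of these branches, by (6). These masses are algebraically independent over $K$, so $\operatorname{trdeg}_KK(f_c)\ge2^s\ge r$.

On the other hand, $f_c$ has at most $j$ poles and at most $2j$ zeros that are transcendental over $K$. Hence $\operatorname{trdeg}_KK(f_c)\le3j+1<r$, a contradiction. ■

*Theorem 6.1:* For every sufficiently large $r$, there is a tree of radius $r$ on which, for ordinary averaging, every real $W\in\mathcal W$ with $W\mathbf 1=\mathbf 1$ and $\mathbf 1^{\rm T}W=\mathbf 1^{\rm T}$ satisfies

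$$\tau(W)>\frac{r^2}{600\log_2r}.$$

*Proof:* Set $N=\lfloor r^2/(600\log_2r)\rfloor$, and suppose that no $\mathcal G_\ell$ has the asserted property. Take the masses and weights provided by Lemma 6.1. By Lemma 3.3, every skeleton node $v$ satisfies

$$|\Omega_v|\le3N\le\frac{r^2}{200\log_2r}. \tag{15}$$

Let $j$ and $s$ be as in Lemma 6.4. Start at $v=o$, and repeat the following move $\lfloor r/(6s+4)\rfloor$ times. Apply Lemma 6.4 with $K=\mathbb Q(\Omega_v)$ to obtain a descendant $u$ that is not tame, and move to the sibling $v'$ of $u$. The lemma applies each time, by (15) and because each move increases the depth by at most $3s+2$.

The set $\Omega_{v'}$ contains $\Omega_v\cup P_u$. At least $j+1>r/30$ points of $P_u$ are transcendental over $K$, and hence lie outside $\Omega_v$. The final node therefore satisfies

$$|\Omega_v|\ge\frac r{30}\Big\lfloor\frac r{6s+4}\Big\rfloor=(1-o(1))\frac{r^2}{180\log_2r}.$$

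For large $r$, this contradicts (15). ■

In summary, Theorems 4.1 and 6.1 show that, for all sufficiently large $r$,

$$\frac{r^2}{600\log_2r}<\max_{\mathcal G}\tau^*(\mathcal G,\mathbf 1)\le\frac{r(r+3)}2,$$

where the maximum is over connected undirected graphs of radius $r$.

*Remark 6.1:* By (3), a matrix with finite horizon has a minimal polynomial of degree at least $\tau(W)+1$. Theorem 6.1 therefore also gives a worst-case lower bound for the design problem of [6].

## VII. Concluding Remarks

Weight design replaces the horizon $q-1$ of the OFTDLA problem by one that depends only on the radius. The worst case is exactly $r(r+3)/2$ for weighted averages, and it is within a factor $O(\log r)$ of this value for ordinary averages.

We have not closed this logarithmic gap. The trees in Theorem 6.1 have at least $2^r$ nodes, and their leaf counts are not explicit. Whether the lower bound of Theorem 5.2 holds for equal masses also remains open.

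All results concern exact recovery. The weights of Theorem 4.1 span many scales, and the recovery formula may be badly conditioned. Our spectral bound guarantees only that it amplifies errors in the samples by at most $(2\kappa^{r^2})^{\tau_i}$. For ordinary averaging, this is a loss of $O(r^4\log q)$ bits. Minimizing the quadratic cost of [5] among the matrices with a short horizon is a natural next problem.

## References

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Syst. Control Lett.*, vol. 53, pp. 65–78, 2004.

[2] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. Amer. Control Conf.*, New York, NY, 2007, pp. 711–716.

[3] ——, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Selected Areas Commun.*, vol. 26, pp. 650–660, 2008.

[4] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona, and J. Gonçalves, "Decentralised minimum-time consensus," *Automatica*, vol. 49, pp. 1227–1235, 2013.

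[5] Q. Hui, "Optimal finite-time distributed linear averaging," in *Proc. Int. Symp. Math. Theory Networks Syst.*, Budapest, Hungary, 2010.

[6] Z. Wang and C. J. Ong, "Speeding up finite-time consensus via minimal polynomial of a weighted graph—A numerical approach," *Automatica*, vol. 93, pp. 415–421, 2018.

[7] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, pp. 635–640, 2014.

[8] S. Fallat, H. Gupta, and J. C.-H. Lin, "Inverse eigenvalue problem for Laplacian matrices of a graph," arXiv:2411.00292, 2024.

[9] F. Barioli and S. M. Fallat, "On two conjectures regarding an inverse eigenvalue problem for acyclic symmetric matrices," *Electron. J. Linear Algebra*, vol. 11, pp. 41–50, 2004.

[10] A. Leal Duarte, "Construction of acyclic matrices from spectral data," *Linear Algebra Appl.*, vol. 113, pp. 173–182, 1989.

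[11] G. M. L. Gladwell, *Inverse Problems in Vibration*, 2nd ed. Dordrecht: Kluwer, 2004.

[12] K. P. Hadeler, "Multiplikative inverse Eigenwertprobleme," *Linear Algebra Appl.*, vol. 2, pp. 65–86, 1969.

[13] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Berlin: Springer, 1997.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[15] S. Lang, *Algebra*, rev. 3rd ed. New York: Springer, 2002.

[16] R. C. Mason, *Diophantine Equations over Function Fields*. Cambridge: Cambridge Univ. Press, 1984.
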